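# Aggregation of nonlinear estimators under an unknown noise level via divergence-free comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well $M$ estimators of a Gaussian mean in $\mathbb R^n$ can be combined when they are computed from the same data and the noise level $\sigma$ is unknown. Let $e_*$ be the Euclidean error of the best candidate. For arbitrary Lipschitz candidates, we construct an aggregate whose error is, with high probability, at most
$$
\frac{e_*}{\sqrt{1-e_*^2/(n\sigma^2)}}+C\sigma\sqrt{\log M},
$$
provided that $e_*^2/(n\sigma^2)$ stays below one. The remainder is free of the dimension, and the first term cannot be improved, even for two linear candidates. We also show that the same first term is attainable for arbitrary measurable candidates, with a larger remainder. As an application, convex penalized least squares can be tuned to match its best tuning parameter in this sense, with no knowledge of $\sigma$ and no condition on the design.

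*Keywords:* Aggregation, Generalized cross-validation, Oracle inequality, Unknown variance.

## 1 Introduction

Most estimators in high-dimensional regression and denoising are nonlinear functions of the observations. Examples include the Lasso, total variation and nuclear norm regularization, and neural denoisers. Their accuracy depends on tuning parameters whose best values vary with the unknown signal. Under a fixed design no independent validation sample is available, so the data used to fit the candidates must also be used to compare them.

The training error cannot be used directly for this purpose, because it favors candidates that fit the noise. Mallows' $C_p$ (Mallows, 1973) and Stein's unbiased risk estimate (SURE; Stein, 1981) correct it by a term proportional to the noise variance $\sigma^2$. In practice, this variance is rarely known.

For known $\sigma$, the theory of aggregation (Nemirovski, 2000) is well developed. Projections and affine estimators can be combined at a cost of order $\sigma^2\log M$ in squared error (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018; see also Peng, 2026). For general Lipschitz estimators, Bellec and Zhang (2021) proved an oracle inequality for selection by SURE, whose worst-case remainder in norm is of order $\sigma n^{1/4}$ for fixed $M$.

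For unknown $\sigma$, the classical tool is generalized cross-validation (GCV; Craven and Wahba, 1979; Li, 1985). Finite-sample guarantees have been obtained for projections (Giraud, 2008; Baraud et al., 2009) and for linear smoothers (Arlot and Bach, 2009). Baraud et al. (2014) allow arbitrary candidates, but their bound has a leading constant larger than one and requires the candidates to be close to prescribed low-dimensional subspaces. Bellec (2023) justifies a nonlinear version of GCV for convex penalties under Gaussian random designs.

To our knowledge, these results leave a basic question open: *how closely can one match the best of $M$ given nonlinear estimators without knowing $\sigma$?* Estimating $\sigma$ first does not answer it, since a Gaussian signal cannot be distinguished from additional noise.

We answer this question through the following contributions.

- *A dimension-free oracle inequality:* For Lipschitz candidates, the best error $e_*$ can be matched up to the factor $\{1-e_*^2/(n\sigma^2)\}^{-1/2}$ and an additive term of order $\sigma\sqrt{\log M}$.
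- *The exact price of the unknown variance:* This factor is necessary for two linear candidates. To first order in $n$, it is also sufficient for arbitrary candidates, including discontinuous ones.

Our procedure first removes the divergence of each candidate. This correction is due to Li (1985) for linear estimators and is used for nonlinear denoisers by Ma and Ping (2017). Tachella et al. (2025) found the above factor in the Bayes risk of the best denoiser with zero expected divergence. We show that the factor governs aggregation at every fixed signal, and that corrected candidates can be compared with dimension-free accuracy using an *inconsistent* estimate of $\sigma$.

Section 2 states the results, Section 3 constructs the estimators, and Section 4 concludes. The remaining proofs are in the supplementary material.

## 2 Theoretical results for aggregation with unknown variance

Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{div}f=\sum_i\partial f_i/\partial y_i$. The divergence of a Lipschitz map exists almost everywhere.

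### 2.1 Problem setting

We observe
$$
y=\mu+\sigma z,\qquad z\sim N(0,I_n),
$$
where both $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown. We are given deterministic maps $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$ with $M\ge2$. Their realized errors are
$$
e_j:=\|f_j(y)-\mu\|,\qquad e_*:=\min_j e_j .
$$
An aggregate may use $y$, the maps $f_j$, and independent randomization. For $0\le e<\sigma\sqrt n$, define
$$
\Psi(e):=\frac{e}{\sqrt{1-e^2/(n\sigma^2)}}.
$$

### 2.2 A dimension-free oracle inequality

Our main theorem is proved in Supplement A.

**Theorem 1.** Let $L\ge1$ and $\kappa,\alpha\in(0,1)$, and let $f_1,\dots,f_M$ be $L$-Lipschitz. Let $\hat\mu$ be the estimator of Sections 3.1–3.3, which uses $(L,\kappa,\alpha)$ but not $\sigma$. There is a constant $C$ depending only on $(L,\kappa)$ such that, for all $n,\mu,\sigma$, with probability at least $1-\alpha$,
$$
e_*^2\le(1-\kappa)n\sigma^2
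\quad\Longrightarrow\quad
\|\hat\mu-\mu\|\le\Psi(e_*)+C\sigma\sqrt{\log(M/\alpha)}.
$$

In particular, the leading constant tends to one whenever the best candidate is consistent, that is, $e_*^2=o(n\sigma^2)$.

We comment on the two conditions. The Lipschitz condition holds with $L=1$ for the fitted values of convex penalized least squares. The condition on $e_*$ asks that one candidate improve on the raw data $y$ by a constant factor. Apart from being Lipschitz, the other candidates are unrestricted and may interpolate the data.

The function $\Psi$ arises from the following inequality.

**Lemma 2.** Let $\|p\|<\|\xi\|$, and put $\rho=\|p\|^2/\|\xi\|^2$ and $\delta=\langle p,\xi\rangle/\|\xi\|^2$. Then
$$
\Big\|\frac{p-\delta\xi}{1-\delta}\Big\|^2=\|\xi\|^2\frac{\rho-\delta^2}{(1-\delta)^2}\le\frac{\|p\|^2}{1-\rho}.
$$

*Proof.* The equality follows by expanding the square. The inequality follows from $\rho(1-\delta)^2-(1-\rho)(\rho-\delta^2)=(\rho-\delta)^2$. ∎

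Take $p=f_j(y)-\mu$ and $\xi=y-\mu$. The lemma says that moving $f_j(y)$ along the line through $y$, until its error is orthogonal to the noise, gives an error of at most $\Psi(e_j)$.

### 2.3 Optimality and universality of the leading term

If one candidate is the zero map, an oracle inequality with remainder $B\sigma$ forces the aggregate to have norm at most $B\sigma$ when $\mu=0$. This requirement alone makes $\Psi$ unavoidable.

**Theorem 3.** Let $\rho\in(0,1)$, $f_1\equiv0$ and $f_2(y)=\rho y$. Let $\tilde\mu$ be any possibly randomized estimator that does not use $\sigma$. Suppose that $\mathbb P(\|\tilde\mu\|\le B\sigma)\ge0.9$ when $\mu=0$, for every $\sigma>0$. Then, for every $\sigma$, there is a $\mu$ such that, with probability at least $0.7$,
$$
e_*\le\sigma\sqrt{\rho n}+5\sigma
\qquad\text{and}\qquad
\|\tilde\mu-\mu\|\ge\Psi(\sigma\sqrt{\rho n})-\frac{(B+5)\sigma}{\sqrt{1-\rho}}.
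$$

Thus the leading term of Theorem 1 is exact up to the order of its remainder. Letting $\rho\to1$ shows that its condition on $e_*$ cannot be dropped.

The next theorem shows that the leading term is the same without any smoothness.

**Theorem 4.** Let $\kappa,\alpha\in(0,1)$, let $f_1,\dots,f_M$ be measurable, and suppose that $0<\sigma_-\le\sigma\le\sigma_+$ for known $\sigma_\pm$. Put
$$
N:=1+\lfloor\log_2(\sigma_+/\sigma_-)\rfloor,\qquad
\varepsilon:=n^{-1/4}\sqrt{2\alpha^{-1}\log(8MN/\alpha)}.
$$
There are $c,C>0$ depending only on $\kappa$ such that, if $\varepsilon\le c$, the estimator $\check\mu$ of Section 3.4 satisfies
$$
\mathbb P\big(\|\check\mu-\mu\|^2\le\Psi(r)^2+C\varepsilon n\sigma^2\big)\ge\mathbb P(e_*\le r)-\alpha
$$
for every $\mu$ and every $r\ge0$ with $r^2\le(1-\kappa)n\sigma^2$.

The range of $\sigma$ enters only through an iterated logarithm. Theorems 3 and 4 are proved in Supplement B. Together they show that, in the worst case, not knowing the variance turns a normalized squared error $\rho$ into $\rho/(1-\rho)$.

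**Remark 1 (When the unknown variance is free).** For $e^2\le(1-\kappa)n\sigma^2$, the difference $\Psi(e)-e$ is of order $e^3/(n\sigma^2)$. Theorem 1 therefore gives $\|\hat\mu-\mu\|\le e_*+C\sigma\sqrt{\log(M/\alpha)}$ whenever $e_*^2\le\sigma^2n^{2/3}$. By Theorem 3, the exponent $2/3$ cannot be increased.

**Remark 2 (The remainder).** The order $\sigma\sqrt{\log M}$ is classical and is needed even for known $\sigma$. It follows from Fano's inequality applied to $M\le n$ orthogonal constant candidates of length $c\sigma\sqrt{\log M}$, one of which equals $\mu$.

## 3 Divergence-free aggregation

Two difficulties stand in the way of Theorem 1.

- **(D1)** The divergence of a Lipschitz map can fluctuate on the scale $\sqrt n$ even when its error is small. Hence SURE and GCV cannot resolve squared errors below $\sigma^2\sqrt n$.
- **(D2)** Splitting $y$ into two independent parts by adding and subtracting noise avoids this fluctuation. However, the split requires $\sigma$, and it changes the noise level at which the candidates operate.

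Let $K$ be a sufficiently large constant depending only on $(L,\kappa)$, and set
$$
\lambda:=\sqrt{2\log(KM^3/\alpha)},\qquad h:=\lambda/\sqrt n,\qquad \ell:=4(L+1)/\kappa .
$$
If $h>1/K$, we return $\hat\mu=y$. Otherwise we proceed in three steps.

### 3.1 Removing the divergence

Let $\delta_j$ be a point of $h\mathbb Z$ nearest to $\operatorname{div}f_j(y)/n$, and let $J:=\{j:|\delta_j|\le1-\kappa/4\}$. For $j\in J$, define
$$
g_j(x):=\frac{f_j(x)-\delta_jx}{1-\delta_j},\qquad x\in\mathbb R^n .
$$
Here $\delta_j$ is held at its observed value, so $g_j$ is $\ell$-Lipschitz. Up to the rounding, $\|y-g_j(y)\|^2/n$ is the GCV score of $f_j$.

Let $s$ be $\min_{j\in J}\|y-g_j(y)\|/\sqrt n$, rounded up to the grid $\{(1+h)^m:m\in\mathbb Z\}$. If $J$ is empty or the minimum is zero, we return $y$.

### 3.2 Comparing pairs

Draw $w\sim N(0,I_n)$ independently of $y$. For $0<t\le1/(2\ell)$, put $a=1-t$ and $b=\sqrt{1-a^2}$, and define $x_j(t)$ and $v(t)$ by
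$$
x_j(t)=g_j\big(t\,x_j(t)+ay+bsw\big),\qquad v(t):=y-\frac{as}{b}w. \tag{1}
$$
The first equation is a fixed-point equation for a contraction with ratio at most $1/2$. Set
$$
T_{jk}(t):=\|v(t)-x_j(t)\|^2-\|v(t)-x_k(t)\|^2 .
$$
This statistic estimates $\Delta_{jk}:=\|g_j(y)-\mu\|^2-\|g_k(y)-\mu\|^2$.

To see why, regard $s$ as fixed and put
$$
\nu^2:=a^2\sigma^2+b^2s^2,\qquad z_t:=\frac{a\sigma z+bsw}{\nu},\qquad z_t':=\frac{bsz-a\sigma w}{\nu}.
$$
Then $z_t$ and $z_t'$ are independent standard Gaussian vectors, and (1) reads
$$
x_j=g_j\big(\mu+\nu z_t+t(x_j-\mu)\big),\qquad
v-\mu=\frac{a(\sigma^2-s^2)}{\nu}z_t+\frac{\sigma s}{b\nu}z_t'. \tag{2}
$$
These identities address the two difficulties.

- **(S1)** The vector $z_t'$ is independent of the fitted values. Its contribution to $T_{jk}$ scales with $\|x_j-x_k\|$ rather than with $\sqrt n$.
- **(S2)** The error $\sigma^2-s^2$ multiplies $\langle z_t,x_j-x_k\rangle$, which is small because both maps are nearly divergence-free. The fixed point keeps the input of $g_j$ close to $\mu+\sigma z_t$, which has the law of $y$.

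The best $t$ depends on the unknown errors, so we choose it from the data. Let $d_{jk}:=\|g_j(y)-g_k(y)\|$ and $t_i:=2^{-i}/(2\ell)$. For each pair $j\ne k$, let $I$ be the least nonnegative integer with $2^I\ge K(\sqrt n+d_{jk}/s)$. For $0\le i\le I$, let $\mathcal I_i$ be the closed interval with center $T_{jk}(t_i)$ and half-width
$$
d_{jk}^2/8+Ks^2\lambda^2/t_i .
$$
Take the least $i$ for which $\mathcal I_i\cap\dots\cap\mathcal I_I$ is nonempty, and let $\hat\Delta_{jk}$ be the midpoint of that intersection. With $\hat\Delta_{jj}:=0$, the matrix $\hat\Delta$ is antisymmetric.

### 3.3 Combining the comparisons

Let $\hat\theta$ minimize the convex function
$$
Q(\theta):=\max_{k\in J}\sum_{j\in J}\theta_j\Big(\hat\Delta_{jk}+\frac{d_{jk}^2}{2}\Big)-\frac12\sum_{j,k\in J}\theta_j\theta_kd_{jk}^2 \tag{3}
$$
over probability vectors on $J$. The aggregate is $\hat\mu:=\sum_{j\in J}\hat\theta_jg_j(y)$.

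### 3.4 A variant for arbitrary candidates

For Theorem 4, set instead
$$
\lambda:=\sqrt{2\log(8MN/\alpha)},\qquad \eta:=\sqrt\alpha\,n^{-1/4}.
$$
For each $j$ and each $s\in\{2^m\eta\sigma_-:0\le m<N\}$, let $y_s:=y+sw$. Let $p_{js}$ be the unit vector in the direction of $y_s-f_j(y_s)$, or a fixed unit vector if this residual is zero. Define
$$
\gamma_{js}:=\frac{ns}{(\langle w,p_{js}\rangle-\lambda)_+}\in(0,\infty].
$$
Choose the pair $(j,s)$ with the smallest $\gamma_{js}$ and return $\check\mu:=y_s-\gamma_{js}p_{js}$. If all the $\gamma_{js}$ are infinite, return $y$.

### 3.5 Application to convex regularization

For a proper closed convex function $\phi$, let
$$
f_\tau(y):=\arg\min_x\{\tfrac12\|y-x\|^2+\tau\phi(x)\}.
$$
The choice $\phi(x)=\inf\{\operatorname{pen}(\beta):X\beta=x\}$ gives the fitted values of least squares with any design $X$ and any seminorm penalty.

**Corollary 5.** Let $0<\tau_-<\tau_+$ and $e_{\rm path}:=\min_{\tau\in[\tau_-,\tau_+]}\|f_\tau(y)-\mu\|$. There is an estimator $\hat\mu$ not using $\sigma$ such that, with probability at least $1-\alpha$, the condition $e_{\rm path}^2\le(1-\kappa)n\sigma^2$ implies
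$$
\|\hat\mu-\mu\|\le\Psi(e_{\rm path})+C_\kappa\,\sigma\sqrt{\log\frac{2+2\sqrt n\log(\tau_+/\tau_-)}{\alpha}} .
$$

The proof is in Supplement C.

### 3.6 Relation to existing methods

The square-root and scaled Lasso (Belloni et al., 2011; Sun and Zhang, 2012) also work without $\sigma$. Their fast rates are stated in terms of sparsity and conditions on the design. Corollary 5 instead compares with the best realized error on the path.

Several parts of our procedure are borrowed. Adding and subtracting Gaussian noise is the sample cloning of Nemirovski (2000) and the basis of the risk estimators of Tian (2020) and Oliveira et al. (2021), all for known $\sigma$. The inner product in Section 3.4 is a Monte Carlo divergence estimate in the spirit of Ramani et al. (2008). The fixed point in (1) extends the resolvent identity for proximal maps to Lipschitz maps. The choice of $t$ follows Lepski's method in the interval form of Goldenshluger and Nemirovski (1997). Criterion (3) is a pairwise version of $Q$-aggregation (Rigollet, 2012; Dai et al., 2012).

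## 4 Conclusion

We determined the price of an unknown noise level in aggregation: the best error $e_*$ becomes $\Psi(e_*)$. For Lipschitz candidates, the only further cost is of order $\sigma\sqrt{\log M}$.

The results assume homoscedastic Gaussian noise, and the procedures depend on the confidence level. We have not optimized the constants, and we do not claim that the remainder in Theorem 4 is optimal.

# Supplementary material

We use the following standard facts for $z\sim N(0,I_n)$ (Stein, 1981; Boucheron et al., 2013). If $H:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz, then
$$
\mathbb P\big(\pm(H(z)-\mathbb EH(z))>\ell u\big)\le e^{-u^2/2},\qquad
\operatorname{Var}H(z)\le\ell^2 .
$$
In particular, $\mathbb P(|\|z\|-\sqrt n|>2u)\le2e^{-u^2/2}$ for $u\ge1$. If $G:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $\mathbb E\langle z,G(z)\rangle=\mathbb E\operatorname{div}G(z)$.

## A Proof of the main theorem

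We take $\sigma=1$. This is no loss of generality. Dividing the data by $\sigma$ and replacing $f_j(x)$ by $f_j(\sigma x)/\sigma$ changes the procedure only by rescaling the grid for $s$, and we use only that this grid is geometric with ratio $1+h$.

### A.1 Supporting lemmas

The three lemmas below control the divergence, a single comparison, and the final combination, respectively.

**Lemma 6.** Let $G:\mathbb R^n\to\mathbb R^n$ be $\ell$-Lipschitz with $\ell\ge1$. Let $m=\mathbb E\|G(z)\|$ and $u\ge1$.

(i) With probability at least $1-4e^{-u^2/2}$,
$$|\langle z,G(z)\rangle-\mathbb E\operatorname{div}G(z)|\le C_\ell\,u(\sqrt n+m+u).$$

(ii) If $u\le\sqrt n$, then with probability at least $1-7e^{-u^2/2}$,
$$|\operatorname{div}G(z)-\mathbb E\operatorname{div}G(z)|\le C_\ell\,u\sqrt n.$$

*Proof.* (i) The functions $H_\pm=\|z\pm G(z)\|$ are $2\ell$-Lipschitz and have mean at most $\sqrt n+m$. When $|H_\pm-\mathbb EH_\pm|\le2\ell u$,
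$$
|H_\pm^2-\mathbb E[H_\pm^2]|\le2\ell u\{2(\sqrt n+m)+2\ell u\}+4\ell^2 .
$$
Now use $4\langle z,G\rangle=H_+^2-H_-^2$ and Stein's identity.

(ii) We use the Gaussian change-of-variables argument (see Üstünel and Zakai, 2000). Subtracting a constant, assume $\mathbb EG=0$. Each coordinate of $G$ has variance at most $\ell^2$, so $m\le\ell\sqrt n$.

Let $\tau=\pm u/(2\ell\sqrt n)$. Since $|\tau|\ell\le1/2$, the map $z\mapsto z+\tau G(z)$ is a bi-Lipschitz bijection. Changing variables gives
$$
\mathbb E\big[\det(I_n+\tau\nabla G)\,e^{-\tau\langle z,G\rangle-\tau^2\|G\|^2/2}\big]=1 .
$$
The power series of the logarithm gives $\log\det(I_n+\tau\nabla G)\ge\tau\operatorname{div}G-n\tau^2\ell^2$. By Markov's inequality for both signs of $\tau$, with probability at least $1-2e^{-u^2/2}$,
$$
|\tau|\,|\operatorname{div}G-\langle z,G\rangle|\le u^2/2+\tau^2(\|G\|^2/2+n\ell^2).
$$
Also $\|G\|\le2\ell\sqrt n$ with probability at least $1-e^{-u^2/2}$. On both events, $|\operatorname{div}G-\langle z,G\rangle|\le\frac52\ell u\sqrt n$. Combining this with (i) proves (ii). ∎

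**Lemma 7.** Let $A,\ell,\lambda\ge1$. Let $g_1,g_2$ be deterministic $\ell$-Lipschitz maps, let $r_j=\mathbb E\|g_j(y)-\mu\|$, and let $r=\max(r_1,r_2)$. Let $s$ be deterministic, and assume
$$
|\mathbb E\operatorname{div}g_j(y)|\le A\lambda\sqrt n\ \ (j=1,2),\qquad
\tfrac12\le s\le A,\qquad |s^2-1|\le\frac{A(r+\lambda)}{\sqrt n}. \tag{4}
$$
Let $i_*$ be the least $i\ge0$ with $t_ir\le\lambda$. There is $C_1=C_1(A,\ell)$ such that, with probability at least $1-C_1e^{-\lambda^2/2}$,
$$
|T_{12}(t_i)-\Delta_{12}|\le d_{12}^2/8+C_1\lambda^2/t_i\qquad\text{for all }i\ge i_* .
$$

*Proof.* In this proof, constants depend only on $(A,\ell)$. Write $d=d_{12}$ and $\bar d=\mathbb Ed\le2r$. For $m\ge0$, put $t=t_{i_*+m}$ and $u=2^{m/4}\lambda$. Since $r\le\lambda/t_{i_*}$ and $t=2^{-m}t_{i_*}\le2^{-m}$,
$$
t(r+u)\le2u,\qquad u(r+u)\le2\lambda^2/t. \tag{5}
$$
By (4) and $|s^2-1|\le A^2$,
$$
|s^2-1|(\sqrt n+r+u)\le C(r+u). \tag{6}
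$$

**The first step: A good event.** Let $F_j=g_j(\mu+z_t)$. By Gaussian concentration, Lemma 6(i) and (4), the following hold outside an event of probability $Ce^{-u^2/2}$:
$$
\|z_t\|\le\sqrt n+u,\qquad \big|\|F_j-\mu\|-r_j\big|\le\ell u,
$$
$$
\|F_1-F_2\|\le\bar d+2\ell u,\qquad |\langle z_t,F_1-F_2\rangle|\le Cu(\sqrt n+r+u).
$$
We may impose these for all $m$ at once, because
$$
\sum_{m\ge0}\exp(-2^{m/2}\lambda^2/2)\le Ce^{-\lambda^2/2}. \tag{7}
$$
At a further cost of $5e^{-\lambda^2/2}$, we impose $|\|g_j(y)-\mu\|-r_j|\le\ell\lambda$ and $\bar d\le d+2\ell\lambda$.

**The second step: The two bias terms.** We have $\nu\ge1/2$ and $|\nu-1|\le|\nu^2-1|\le2t|s^2-1|$. By (2),
$$
\|x_j-F_j\|\le\ell|\nu-1|\|z_t\|+\ell t\|x_j-F_j\|+\ell t\|F_j-\mu\| .
$$
Using $\ell t\le1/2$, (6) and (5), we obtain
$$
\|x_j-F_j\|\le Ct(r+u)\le Cu. \tag{8}
$$
The second identity in (2) gives
$$
T_{12}(t)=\|x_1-\mu\|^2-\|x_2-\mu\|^2-\frac{2a(1-s^2)}{\nu}\langle z_t,x_1-x_2\rangle-\frac{2s}{b\nu}\langle z_t',x_1-x_2\rangle. \tag{9}
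$$
By (8), the numbers $\|x_j-\mu\|$ and $\|g_j(y)-\mu\|$ differ by at most $Cu$, and both are at most $r+Cu$. So the difference of squares in (9) is within $Cu(r+u)$ of $\Delta_{12}$.

Also by (8), $|\langle z_t,x_1-x_2\rangle|\le Cu(\sqrt n+r+u)$. By (6), the term containing it is at most $Cu(r+u)$ in absolute value. By (5), both errors are at most $C\lambda^2/t$.

**The third step: The Gaussian term.** The vectors $x_1,x_2$ are functions of $z_t$. Hence $\langle z_t',x_1-x_2\rangle=\|x_1-x_2\|\zeta_m$ with $\zeta_m\sim N(0,1)$. By (8), $\|x_1-x_2\|$ is at most the deterministic number $D_m:=\bar d+Cu$. Define
$$
q_m:=\frac{D_m\sqrt t}{64A\lambda}.
$$
Then $q_{m+1}\le2^{-1/4}q_m$. Applying (7) separately to the indices with $q_m\ge1$ and to those with $q_m<1$ gives
$$
\sum_{m\ge0}\mathbb P\big(|\zeta_m|>\lambda(q_m+q_m^{-1})\big)\le Ce^{-\lambda^2/2}.
$$
Outside these events, since $b\ge\sqrt t$, the last term of (9) is in absolute value at most
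$$
\frac{4AD_m\lambda}{\sqrt t}(q_m+q_m^{-1})=\frac{D_m^2}{16}+\frac{256A^2\lambda^2}{t}.
$$
Finally, $D_m^2\le2d^2+Cu^2\le2d^2+C\lambda^2/t$, which proves the lemma. ∎

**Lemma 8.** Suppose that, for some $k\in J$ and $R\ge0$,
$$\Delta_{jk}\le\hat\Delta_{jk}+d_{jk}^2/2+R\qquad\text{for all }j\in J.$$
Then $\|\hat\mu-\mu\|^2\le\|g_k(y)-\mu\|^2+R$.

*Proof.* The function
$$
V(\theta):=\tfrac12\sum_{j,l}\theta_j\theta_ld_{jl}^2=\sum_j\theta_j\|g_j(y)-\mu\|^2-\Big\|\sum_j\theta_jg_j(y)-\mu\Big\|^2
$$
is concave on the simplex. The minimax theorem therefore gives
$$
\min_\theta Q(\theta)=\max_{\theta'}\min_\theta\Big\{\sum_{j,l}\theta_j\theta_l'\big(\hat\Delta_{jl}+d_{jl}^2/2\big)-V(\theta)\Big\}.
$$
The expression in braces vanishes at $\theta=\theta'$ because $\hat\Delta$ is antisymmetric. Hence $Q(\hat\theta)\le0$, and
$$
\|\hat\mu-\mu\|^2-\|g_k(y)-\mu\|^2=\sum_j\hat\theta_j\Delta_{jk}-V(\hat\theta)\le Q(\hat\theta)+R\le R. \qquad ∎
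$$

### A.2 Proof of Theorem 1

If $h>1/K$, then $\|\hat\mu-\mu\|=\|z\|\le\sqrt n+\lambda\le(K+1)\lambda$ with probability at least $1-\alpha$, which suffices. Assume now that $h\le1/K$.

Constants denoted by $C$ depend only on $(L,\kappa)$ and **not on $K$**. Thus $Ch$ can be made as small as needed by increasing $K$.

**The first step: Reduction to a deterministic family.** Let $\bar\delta_j=\mathbb E\operatorname{div}f_j(y)/n$. By Lemma 6(ii), there is $C_2=C_2(L)$ such that
$$
|\delta_j-\bar\delta_j|\le C_2h\quad\text{for all }j \tag{10}
$$
outside an event of probability $7Me^{-\lambda^2/2}$. Let $\mathcal G$ be the family of maps $x\mapsto(f_j(x)-\delta x)/(1-\delta)$ with
$$j\le M,\qquad\delta\in h\mathbb Z,\qquad|\delta|\le1-\kappa/4,\qquad|\delta-\bar\delta_j|\le C_2h.$$
This family is deterministic and has at most $CM$ members. Each $g\in\mathcal G$ is $\ell$-Lipschitz and satisfies $|\mathbb E\operatorname{div}g(y)|\le C\lambda\sqrt n$. Under (10), $g_j\in\mathcal G$ for every $j\in J$.

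Write $r(g)=\mathbb E\|g(y)-\mu\|$ and $m(g)=\mathbb E\|y-g(y)\|$. By concentration and Lemma 6(i), there is an event $\Omega_1$ of probability at least $1-CMe^{-\lambda^2/2}$ on which (10) holds and, for all $j\le M$ and $g\in\mathcal G$,
$$
|\|z\|-\sqrt n|\le2\lambda,\qquad |\langle z,f_j(y)-\mu\rangle-n\bar\delta_j|\le C\lambda(\sqrt n+e_j), \tag{11}
$$
$$
|\|g(y)-\mu\|-r(g)|\le\ell\lambda,\qquad|\|y-g(y)\|-m(g)|\le2\ell\lambda, \tag{12}
$$
$$
|\langle z,g(y)-\mu\rangle|\le C\lambda(\sqrt n+\|g(y)-\mu\|). \tag{13}
$$
From now on we work on $\Omega_1$. Let $k$ attain $e_*$, and assume $e_k^2\le(1-\kappa)n$.

**The second step: The corrected oracle.** Put $p=f_k(y)-\mu$ and $\delta^\circ=\langle p,z\rangle/\|z\|^2$. For small $h$,
$$|\delta^\circ|\le e_k/\|z\|\le1-\kappa/3.$$
By (10) and (11), $|\delta_k-\delta^\circ|\le Ch$, so $k\in J$.

We have $g_k(y)-\mu=(p-\delta_kz)/(1-\delta_k)$. The derivative of $(p-\delta z)/(1-\delta)$ in $\delta$ is $(p-z)/(1-\delta)^2$, whose norm is at most $C\sqrt n$ for $|\delta|\le1-\kappa/4$. Lemma 2 therefore gives
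$$
\tilde e:=\|g_k(y)-\mu\|\le\frac{e_k}{\sqrt{1-e_k^2/\|z\|^2}}+C\lambda\le\Psi(e_*)+C\lambda. \tag{14}
$$
The last step holds because $x\mapsto e_k(1-e_k^2/x^2)^{-1/2}$ has derivative bounded by $C$ between $\sqrt n$ and $\|z\|$. In particular, $\tilde e$ and $r(g_k)$ are at most $C\sqrt n$.

**The third step: The scale $s$.** For $g\in\mathcal G$, write $e=\|g(y)-\mu\|$. By (11) and (13),
$$
\|y-g(y)\|^2\ge\|z\|^2-C\lambda(\sqrt n+e)+e^2\ge n-C\lambda\sqrt n .
$$
On the other hand, $s\le(1+h)(\|z\|+\tilde e)/\sqrt n$. Hence
$$
\tfrac12\le1-Ch\le s\le1+\frac{C(r(g_k)+\lambda)}{\sqrt n}\le C. \tag{15}
$$
It follows that, for every $j\in J$, the triple $(g_j,g_k,s)$ satisfies (4) with some $A=A(L,\kappa)$.

By (12) and (15), $s$ belongs to the deterministic set $\mathcal S$ of grid points in $[1/2,C]$ that lie within $Ch$ of $m(g)/\sqrt n$ for some $g\in\mathcal G$. The grid spacing there is at least $h/2$, so $|\mathcal S|\le CM$.

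Let $\Omega_2$ be the event that the conclusion of Lemma 7 holds for every triple in $\mathcal G\times\mathcal G\times\mathcal S$ satisfying (4). For large $K$,
$$
\mathbb P(\Omega_1\cap\Omega_2)\ge1-CM^3e^{-\lambda^2/2}\ge1-\alpha .
$$
On this intersection, the conclusion of Lemma 7 applies to the data-dependent triples $(g_j,g_k,s)$.

**The fourth step: Aggregation.** Fix $j\in J\setminus\{k\}$ and put $r=\max\{r(g_j),r(g_k)\}$. By (12) and (15),
$$
r\le\tilde e+d_{jk}+\ell\lambda\le C(\sqrt n+d_{jk}/s).
$$
For large $K$ this gives $t_Ir\le1\le\lambda$, so $i_*\le I$. If also $K\ge4C_1$, then $\Delta_{jk}$ belongs to each of $\mathcal I_{i_*},\dots,\mathcal I_I$. The index selected in Section 3.2 is therefore at most $i_*$, and $\hat\Delta_{jk}\in\mathcal I_{i_*}$.

We now fix $K$ and allow $C',C''$ to depend on it. Since $1/t_{i_*}\le\max(2\ell,2r/\lambda)$,
$$
|\hat\Delta_{jk}-\Delta_{jk}|\le\frac{d_{jk}^2}{4}+C'\lambda(\tilde e+d_{jk}+\lambda)\le\frac{d_{jk}^2}{2}+C''\lambda(\tilde e+\lambda).
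$$
Taking $C''\ge1$, Lemma 8 yields
$$
\|\hat\mu-\mu\|^2\le\tilde e^2+C''\lambda(\tilde e+\lambda)\le(\tilde e+C''\lambda)^2 .
$$
The theorem follows from (14), because $\lambda$ is at most a constant multiple of $\sqrt{\log(M/\alpha)}$. ∎

## B Proofs of Theorems 3 and 4

### B.1 Proof of Theorem 3

Draw $\mu\sim N\big(0,\frac{\rho\sigma^2}{1-\rho}I_n\big)$ independently of $z$. Then $y\sim N\big(0,\frac{\sigma^2}{1-\rho}I_n\big)$, which is the law of pure noise at level $\sigma/\sqrt{1-\rho}$. Hence $\|\tilde\mu\|\le B\sigma/\sqrt{1-\rho}$ with probability at least $0.9$. Moreover,
$$f_2(y)-\mu=\rho\sigma z-(1-\rho)\mu\sim N(0,\rho\sigma^2I_n).$$

A standard Gaussian vector $\xi$ satisfies $\mathbb E(\|\xi\|-\sqrt n)^2\le\mathbb E(\|\xi\|^2-n)^2/n=2$. By Markov's inequality, each of the bounds
$$
e_2\le\sigma\sqrt\rho\,(\sqrt n+5),\qquad\|\mu\|\ge\sigma\sqrt{\frac{\rho}{1-\rho}}\,(\sqrt n-5)
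$$
fails with probability at most $0.08$.

All three events thus hold with probability at least $0.74$, and so with conditional probability at least $0.7$ for some value of $\mu$. On these events, the claim follows from $\|\tilde\mu-\mu\|\ge\|\mu\|-\|\tilde\mu\|$. ∎

### B.2 Proof of Theorem 4

By scaling, take $\sigma=1$. We have $\varepsilon=\lambda/(\eta\sqrt n)$, and both $\eta^2$ and $\lambda/\sqrt n$ are at most $\varepsilon$. For each grid point $s$, put
$$\nu^2=1+s^2,\qquad z_s=(z+sw)/\nu,\qquad z_s'=(sz-w)/\nu.$$
The vectors $z_s,z_s'$ are independent and standard Gaussian, with $y_s=\mu+\nu z_s$ and $w=(sz_s-z_s')/\nu$. Since $p_{js}$ is a function of $z_s$, the variable $\langle z_s',p_{js}\rangle$ is standard normal. With probability at least $1-4MNe^{-\lambda^2/2}=1-\alpha/2$, for all $(j,s)$,
$$
|\|z_s\|-\sqrt n|\le2\varepsilon\sqrt n,\qquad
\Big|\langle w,p_{js}\rangle-\frac s\nu\langle z_s,p_{js}\rangle\Big|\le\lambda. \tag{16}
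$$

**The first step: Every finite score bounds the error.** If $\gamma_{js}<\infty$, then (16) gives $\gamma_{js}\langle\nu z_s,p_{js}\rangle\ge n\nu^2$. For small $\varepsilon$, since $\nu\ge1$,
$$
\|y_s-\gamma_{js}p_{js}-\mu\|^2\le\gamma_{js}^2-\nu^2(2n-\|z_s\|^2)\le\gamma_{js}^2-n+C\varepsilon n. \tag{17}
$$

**The second step: Some score is small.** Fix the grid point $s\in(\eta/2,\eta]$. The Kullback–Leibler divergence of the law of $y_s$ from that of $y$ is
$$\tfrac n2\{s^2-\log(1+s^2)\}\le ns^4/4\le\alpha^2/4.$$
By Pinsker's inequality, with probability at least $\mathbb P(e_*\le r)-\alpha/2$, some $j$ satisfies $\|f_j(y_s)-\mu\|\le r$.

For this $j$, let $R=\|y_s-f_j(y_s)\|$, so that $f_j(y_s)-\mu=\nu z_s-Rp_{js}$. Under (16) and for small $\varepsilon$, we have $\nu\|z_s\|>r$, so $R>0$. Expanding the square gives
$$
\langle\nu z_s,p_{js}\rangle\ge\frac{\nu^2\|z_s\|^2-r^2+R^2}{2R}\ge\sqrt{\nu^2\|z_s\|^2-r^2}.
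$$
Now use (16) together with $\nu^2\le1+\varepsilon$, $\lambda/s\le2\varepsilon\sqrt n$ and $n-r^2\ge\kappa n$. This gives
$$
\langle w,p_{js}\rangle-\lambda\ge s(1-C\varepsilon)\sqrt{n-r^2},
$$
and therefore
$$
\gamma_{js}^2\le\frac{n^2}{n-r^2}+C\varepsilon n=n+\Psi(r)^2+C\varepsilon n .
$$
The selected score is no larger than this one, so (17) proves the theorem. ∎

## C Proof of Corollary 5

Apply Theorem 1, with $L=1$ and $\kappa/2$ in place of $\kappa$, to the maps $f_{\tau'}$ on the grid $\tau'=\tau_-(1+n^{-1/2})^m$. At most $2+2\sqrt n\log(\tau_+/\tau_-)$ points are needed to cover $[\tau_-,\tau_+]$. The case $h>1/K$ is immediate, as in Supplement A.2. Otherwise $n\ge K^2$, and $\|y-\mu\|\le2\sigma\sqrt n$ on $\Omega_1$.

The optimality condition $y-f_\tau(y)\in\tau\,\partial\phi(f_\tau(y))$ gives the resolvent identity
$$
f_\tau(y)=f_{\tau'}\Big(\frac{\tau'}{\tau}y+\Big(1-\frac{\tau'}{\tau}\Big)f_\tau(y)\Big).
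$$
Since $f_{\tau'}$ is $1$-Lipschitz,
$$\|f_\tau(y)-f_{\tau'}(y)\|\le|1-\tau'/\tau|\,\|y-f_\tau(y)\|.$$
Let $\tau$ attain $e_{\rm path}$, and let $\tau'$ be the largest grid point not exceeding it. The right side is then at most $3\sigma$, so $e_*\le e_{\rm path}+3\sigma$.

For large $K$, we have $(e_{\rm path}+3\sigma)^2\le(1-\kappa/2)n\sigma^2$. On this range $\Psi$ is increasing with derivative at most $(\kappa/2)^{-3/2}$, and the claim follows from Theorem 1. ∎
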